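\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\allowdisplaybreaks

\begin{document}
\title{On the Largest Gain over Shannon Strategies in Memoryless Finite-State Multiple Access Channels with Correlated Noisy State Information at the Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user memoryless finite-state multiple access channel (FS-MAC) in which the encoders causally observe arbitrarily correlated noisy versions of the state and the receiver observes the state or a fixed function of it. The triples of state and observations are independent and identically distributed. For every law of the triple and every weighted sum of the rates, we give a single letter expression for the supremum, over all channels with finite alphabets, of the gap between capacity and the performance of Shannon strategies. This provides an outer bound whose additive constant cannot be lowered in any direction. It also provides a necessary and sufficient condition on the law for the sum-rate capacity formula of \c{S}en, Como, Y\"uksel and Alajaji, who assumed conditionally independent observations, to hold for every channel.
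\end{abstract}

\section{Introduction and Literature Review}
An encoder that observes the state of a channel can adapt its input to the current observation, and it can also tell the receiver about earlier ones. For a single user and an independent and identically distributed (i.i.d.) state, the second option is worthless. Shannon \cite{shannon} showed that with causal channel state information at the transmitter (CSIT) it is optimal to code over maps from the current state to the input, now called Shannon strategies. The same is true when the CSIT and the state information at the receiver (CSIR) are noisy \cite{caire}.

For multiple access channels (MACs), a multi-letter description of the capacity region is given in \cite{das}. Shannon strategies achieve the sum-rate capacity when the two encoders' observations are independent \cite{jafar}, and the whole region when the observations are functions of the CSIR \cite{como}. On the other hand, Lapidoth and Steinberg \cite{ls-common,ls-double} found channels without CSIR on which describing past states to the receiver is strictly better. Their scheme for independent states is improved in \cite{li}.

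The work closest to ours is that of \c{S}en, Como, Y\"uksel and Alajaji \cite{sen}. There the receiver knows the state $S$, and the observations $S^a,S^b$ of the encoders satisfy the Markov chain
\begin{equation}
S^a-S-S^b.\label{eq-ci}
\end{equation}
The main theorem of \cite{sen} is that Shannon strategies then achieve the sum-rate capacity, and the outer bound given there consists of this one inequality. The result was extended to noisy CSIR in \cite{sen-j} and \cite[Proposition 1]{miretti}, still with observations that are independent given the CSIR. To our knowledge, it was not known for which laws the theorem remains true, or how much can be gained where it fails.

We answer both questions for two users, finite alphabets and an i.i.d. state. Fix any law of $(S,S^a,S^b)$, any CSIR $S^r=r(S)$, and $\lambda\in[0,1]$. We show that the supremum, over all channels, of the gain in $R_a+\lambda R_b$ over Shannon strategies is
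\[
\Delta_\lambda=\inf_{Z:\,A-Z-B}\ \sup_{U,V}\ \Big\{\lambda\big[I(U;Z)-I(U;S^r)\big]+(1-\lambda)\big[I(U,V;B,Z)-I(U,V;S^r)\big]\Big\}.
\]
Here $(U,V)-(A,B)-(Z,S^r)$, and $(A,B)$ is a reduced form of $(S^a,S^b)$. It is just $(S^a,S^b)$ when, for each encoder, distinct observations give distinct posteriors on $S$. The theorem of \cite{sen} is the case $\lambda=1$, $Z=S^r=S$. Three further consequences are as follows.
\begin{itemize}
\item The sum-rate formula of \cite{sen} holds for every channel if and only if $\Delta_1=0$. In particular, it holds when the CSIR is less noisy than some variable that makes the observations independent. For a uniform binary state, known to the receiver and seen through two equally noisy binary symmetric channels, the admissible noise correlations form an interval. The cases of \cite{jafar} and \cite{sen} are its endpoints.
\item In the model of \cite{sen}, $\Delta_\lambda=(1-\lambda)H(B|S)$, where $B$ is the minimal sufficient statistic of $S^b$ for $S$. The inner bound of \cite{sen} is thus tight for every channel only when the model reduces to that of \cite{como}.
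\item Without CSIR, the largest sum-rate gain is Wyner's common information \cite{wyner} of $A$ and $B$.
\end{itemize}

Several of our tools come from elsewhere. The reduction uses the coordinated garblings of \cite{lehrer}. The converse uses the telescoping form of the Csisz\'ar--K\"orner identity \cite{ck} to compare the receiver with a fictitious observer, as is done for secret keys in \cite{ga} and for networks in \cite{gn}. Its product form step is that of \cite{sen}, with $Z$ in place of $S$. The direct part uses the idea of describing past states \cite{ls-common,ls-double}, a link whose quality is the payoff of a game, in the spirit of \cite{leditzky}, and the wringing method \cite{dueck,ahlswede}. Lemma \ref{lem-block} is related to known bounds on rectangles of jointly typical pairs \cite{yu}.

Section \ref{main} contains the model, the direct and converse theorems with their proofs, and the corollaries. Section \ref{conc} concludes.

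As for notation, we write $v_{[i]}=(v_1,\dots,v_i)$ and $v_{[i,j]}=(v_i,\dots,v_j)$, and $X-Y-Z$ denotes a Markov chain. Logarithms are binary, $h$ is the binary entropy function, and $\mathbb{Z}_m$ is the group of integers modulo $m$. Every alphabet, including that of each auxiliary variable, is finite.

\section{On the Capacity of FS-MAC with Arbitrarily Correlated Noisy CSIT}\label{main}
Encoders $a$ and $b$ hold independent uniform messages $\W=(W_a,W_b)$. The triples $(S_t,S_t^a,S_t^b)$, $t\ge1$, are i.i.d. and independent of $\W$, with an arbitrary law $P$ on $\mathcal S\times\mathcal S^a\times\mathcal S^b$. We put $d:=|\mathcal S^a||\mathcal S^b|$. The receiver observes $S_t^r=r(S_t)$ for a fixed map $r$. A \emph{channel} is a kernel $\K(y|x^a,x^b,s)$ with finite input and output alphabets, used memorylessly and without feedback. The model of \cite{sen} is the case in which $r$ is the identity and (\ref{eq-ci}) holds.

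\begin{definition}
A code of length $n$ and rates $(R_a,R_b)$ has message sets of sizes $\lceil2^{nR_a}\rceil$ and $\lceil2^{nR_b}\rceil$, encoders $X_t^l=\phi_t^{(l)}(W_l,S^l_{[t]})$ for $l=a,b$, and a decoder that estimates $\W$ from $(Y_{[n]},S^r_{[n]})$. A rate pair is achievable if the average error probability can be made to vanish as $n\to\infty$. The closure of the set of achievable pairs is $\mathcal C_{FS}$.
\end{definition}

\begin{definition}[\cite{como,sen}]
A Shannon strategy of encoder $l$ is a map from $\mathcal S^l$ to its input alphabet. A team policy $\pi$ draws strategies $\T=(T^a,T^b)$ independently of each other and of $(S,S^a,S^b)$, and sets $X^l=T^l(S^l)$. The region $\mathcal C_{IN}$ is the closed convex hull of the nonnegative pairs that satisfy, for some $\pi$,
\[
R_a\le I(T^a;Y|T^b,S^r),\qquad R_b\le I(T^b;Y|T^a,S^r),\qquad R_a+R_b\le I(\T;Y|S^r).
\]
\end{definition}

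The MAC coding theorem \cite[Section 15.3]{cover} says that for a discrete memoryless MAC and independent inputs, the pair $(I(X^a;Y|X^b),I(X^b;Y))$ and its counterpart with the users exchanged lie in the capacity region, which is convex. Applied to the MAC $\T\mapsto(Y,S^r)$, it gives $\mathcal C_{IN}\subseteq\mathcal C_{FS}$.

For $\lambda\in[0,1]$, let $C_{FS}(\lambda)$ and $C_{IN}(\lambda)$ be the maxima of $R_a+\lambda R_b$ over the two regions. The remaining directions are covered by exchanging the users. We have
\begin{equation}
C_{IN}(\lambda)=\max_\pi\big\{\lambda I(\T;Y|S^r)+(1-\lambda)I(T^a;Y|T^b,S^r)\big\}.\label{eq-cin}
\end{equation}

Some parts of the observations, such as a coin unrelated to $S$, have no effect on the capacity of any channel, and we first remove them. For maps $f_l:\mathcal S^l\to\mathcal S^l$, let $P_{f_a,f_b}$ be the law of $(S,f_a(S^a),f_b(S^b))$. Let $\mathcal L(P)$ be the convex hull of these finitely many laws. It is a polytope containing $P$.

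\begin{definition}
A reduced law of $P$ is a vertex $P^*$ of $\mathcal L(P)$ such that $\mathcal L(P^*)=\mathcal L(P)$. Being a vertex, $P^*$ equals some $P_{f_a,f_b}$. We then write $A:=f_a(S^a)$, $B:=f_b(S^b)$ and $E:=(A,B)$.
\end{definition}

\begin{lemma}\label{lem-red}
(a) A reduced law exists.

(b) Suppose that, for each encoder, distinct observations of positive probability give distinct posteriors on $S$. Then $P^*$ equals $P$ up to relabeling of the observations.

(c) Under (\ref{eq-ci}), $P^*$ is, up to relabeling, the joint law of $S$ and the minimal sufficient statistics of $S^a$ and of $S^b$ for $S$.
\end{lemma}
\begin{proof}
(a) Write $P=\sum_jp_jP_j$ with $p_j>0$ and each $P_j$ a vertex of $\mathcal L(P)$. Composing maps shows that $\mathcal L(P_j)\subseteq\mathcal L(P)$. For a real function $c$, let
\[
v_c(P'):=\max_{f_a,f_b}\Ex_{P'}\,c(S,f_a(S^a),f_b(S^b)).
\]
This is the support function of $\mathcal L(P')$ at $c$, and it is convex in $P'$. Hence $v_c(P)\le\sum_jp_jv_c(P_j)$, while $v_c(P_j)\le v_c(P)$ for each $j$. So $v_c(P_j)=v_c(P)$ for all $c$, that is, $\mathcal L(P_j)=\mathcal L(P)$.

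(b) Since $P\in\mathcal L(P^*)$, the law of $(S,S^a)$ arises from that of $(S,A)$ by applying a kernel to $A$. Thus $I(S;S^a)\le I(S;A)$, and the posterior on $S$ depends on $S^a$ only through $f_a(S^a)$. So $f_a$ is one-to-one on the support of $S^a$. The same argument applies to $f_b$.

(c) Let $f_l^\circ$ send each observation to a fixed representative of those with the same posterior, and let $P^\circ=P_{f_a^\circ,f_b^\circ}$. By (\ref{eq-ci}) and sufficiency, $P$ arises from $P^\circ$ by applying the two kernels $P_{S^l|f_l^\circ(S^l)}$ independently. A kernel is a mixture of maps, so $\mathcal L(P^\circ)=\mathcal L(P)$. Hence $P$ and $P^\circ$ have the same reduced laws, and (b) applies to $P^\circ$.
\end{proof}

From here on a reduced law is fixed.

\begin{definition}
A variable $Z$, specified by a kernel $P_{Z|E}$, is separating if $A-Z-B$. For such a $Z$ and a pair $(U,V)$ with $(U,V)-E-(Z,S^r)$, let
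\begin{align}
F_\lambda(U,V;Z)&:=\lambda\big[I(U;Z)-I(U;S^r)\big]+(1-\lambda)\big[I(U,V;B,Z)-I(U,V;S^r)\big]\label{eq-F1}\\
&\phantom{:}=\lambda\big[I(E;U|S^r)-I(E;U|Z)\big]+(1-\lambda)\big[I(E;U,V|S^r)-I(E;U,V|B,Z)\big],\label{eq-F2}
\end{align}
and let $\Delta_\lambda:=\inf_Z\sup_{U,V}F_\lambda(U,V;Z)$.
\end{definition}
The two expressions agree by the Markov chain. They do not depend on how $Z$ and $S^r$ are coupled given $E$. Taking $U,V$ constant and using (\ref{eq-F2}) shows that $0\le\Delta_\lambda\le H(E|S^r)$. We begin with the direct part.

\begin{theorem}[Attainable Gain]\label{the-direct}
For every $P$, $r$, $\lambda\in[0,1]$ and $\epsilon>0$, there is a channel such that $C_{FS}(\lambda)\ge C_{IN}(\lambda)+\Delta_\lambda-\epsilon$.
\end{theorem}
\begin{proof}
The channel will be built from a single pair $(U,V)$ that does well against every $Z$.

\begin{lemma}\label{lem-minimax}
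$\sup_{U,V}\inf_ZF_\lambda(U,V;Z)=\Delta_\lambda$.
\end{lemma}
\begin{proof}
Only ``$\ge$'' needs proof. For fixed $(U,V)$, (\ref{eq-F2}) is an average over $z$ of a function of $P_{E|Z=z}$. By Carath\'eodory's theorem, the inner infimum may be restricted to $Z\in\{1,\dots,d+1\}$.

Fix $\tau\in(0,1/2)$. The kernels of such separating variables form a bounded subset of a Euclidean space. We can therefore choose finitely many of them, $Z_1,\dots,Z_J$, so that every such $Z$ can be coupled given $E$ to some $Z_j$ with $\Pr(Z\ne Z_j)\le\tau$. By (\ref{eq-F1}) and Fano's inequality, for all $(U,V)$,
\begin{equation}
|F_\lambda(U,V;Z)-F_\lambda(U,V;Z_j)|\le\max\{H(Z|Z_j),H(Z_j|Z)\}\le h(\tau)+\tau\log d.\label{eq-net}
\end{equation}

The vectors $(F_\lambda(U,V;Z_j))_{j\le J}$ form a convex set, because two pairs $(U,V)$ can be time-shared with the time-sharing variable included in $U$. Let $v:=\sup_{U,V}\min_jF_\lambda(U,V;Z_j)$. The convex set misses the open orthant $(v,\infty)^J$. A separating hyperplane then gives a probability vector $(p_j)$ such that $\sum_jp_jF_\lambda(U,V;Z_j)\le v$ for all $(U,V)$. The left side equals $F_\lambda(U,V;(Q,Z_Q))$, where $Q\sim(p_j)$ is independent of everything else. Since $(Q,Z_Q)$ is separating, $\Delta_\lambda\le v$. Now use (\ref{eq-net}) and let $\tau\to0$.
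\end{proof}

Fix a kernel $P_{U,V|E}$ with $\inf_ZF_\lambda(U,V;Z)\ge\Delta_\lambda-\epsilon/2$. Extend it arbitrarily to all of $\mathcal S^a\times\mathcal S^b$, and identify the alphabet of $V$ with $\mathbb Z_q$. Given any variables $\tilde E=(\tilde A,\tilde B)$ and $\tilde Z$, generate $(\tilde U,\tilde V)$ from $\tilde E$ by this kernel and put
\[
\Psi(\tilde E,\tilde Z):=\lambda\big[H(\tilde U|\tilde Z)+\log q\big]+(1-\lambda)H(\tilde U,\tilde V|\tilde B,\tilde Z)-H(\tilde U,\tilde V|\tilde E)\ \ge0.
\]
Let $\psi(\sigma)$ be the supremum of $\Psi$ subject to $I(\tilde A;\tilde B|\tilde Z)\le\sigma$ and $\|P_{\tilde E}-P_E\|_1\le\sigma$. By Carath\'eodory's theorem, $d+2$ values of $\tilde Z$ suffice. Compactness and continuity then give $\psi(\sigma)\to\psi(0)$ as $\sigma\to0$. Moreover, with $Z$ ranging over separating variables,
\begin{equation}
\psi(0)=\lambda\big[\log q-H(V|U,E)\big]+\sup_Z\big\{\lambda I(E;U|Z)+(1-\lambda)I(E;U,V|B,Z)\big\}.\label{eq-psi0}
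\end{equation}

For $k\ge1$, define the \emph{block MAC}, which has no state, as follows. Its inputs are $a_{[k]}\in(\mathcal S^a)^k$ and $(b_{[k]},g_{[k]})\in(\mathcal S^b)^k\times\mathbb Z_q^k$. It draws $(U_i,V_i)\sim P_{U,V|E}(\cdot|a_i,b_i)$ independently for $i\le k$. If the joint type of $(a_{[k]},b_{[k]})$ is within $\ell_1$ distance $k^{-1/3}$ of $P_E$, the output is $(U_{[k]},V_{[k]}+g_{[k]})$. Otherwise the output is an erasure. Let $\kappa_k$ be the maximum of
\begin{equation}
\lambda I(X^a,X^b;Y)+(1-\lambda)I(X^a;Y|X^b)\label{eq-kappa}
\end{equation}
over independent inputs $X^a,X^b$ of the block MAC.

\begin{lemma}\label{lem-block}
$\limsup_{k\to\infty}\kappa_k/k\le\psi(0)$.
\end{lemma}
\begin{proof}
Fix $\sigma\in(0,1)$, $k\ge\sigma^{-3}$, and independent inputs. Let $\beta$ be the probability of no erasure. This event is determined by the inputs and also by the output. So (\ref{eq-kappa}) is at most $1$ plus $\beta$ times its value under the law conditioned on no erasure. If $\beta\le\sigma$, this is at most $1+\sigma k\log(q|\mathcal U|)$.

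Suppose that $\beta>\sigma$ and work under the conditional law, denoting the input letters by $\tilde E_i=(\tilde A_i,\tilde B_i)$ and the generated letters by $(\tilde U_i,\tilde V_i)$. The law of $(\tilde A_{[k]},\tilde B_{[k]})$ has divergence $\log(1/\beta)$ from a product law, so $I(\tilde A_{[k]};\tilde B_{[k]})\le\log(1/\sigma)$. For any index set $\mathcal J$ and any $i$, the chain rule gives
\[
I(\tilde A_{[k]};\tilde B_{[k]}|\tilde E_{\mathcal J})\ge I(\tilde A_i;\tilde B_i|\tilde E_{\mathcal J})+I(\tilde A_{[k]};\tilde B_{[k]}|\tilde E_{\mathcal J\cup\{i\}}).
\]
Start with $\mathcal J=\emptyset$, and add an index $i$ as long as there is one with $I(\tilde A_i;\tilde B_i|\tilde E_{\mathcal J})>\sigma$. The process stops with $|\mathcal J|\le\sigma^{-1}\log(1/\sigma)$. For the final set $\mathcal J$,
\begin{align*}
H(Y)&\le|\mathcal J|\log d+\textstyle\sum_i\big[H(\tilde U_i|\tilde E_{\mathcal J})+\log q\big],\\
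H(Y|X^b)&\le|\mathcal J|\log d+\textstyle\sum_iH(\tilde U_i,\tilde V_i|\tilde B_i,\tilde E_{\mathcal J}),\\
H(Y|X^a,X^b)&=\textstyle\sum_iH(\tilde U_i,\tilde V_i|\tilde E_i).
\end{align*}
Let $Q$ be an independent uniform index in $\{1,\dots,k\}$, and set $\tilde E=\tilde E_Q$ and $\tilde Z=(Q,\tilde E_{\mathcal J})$. Then $I(\tilde A;\tilde B|\tilde Z)\le\sigma$. The law of $\tilde E$ is the mean joint type, so it is within $\sigma$ of $P_E$. Thus the conditional value of (\ref{eq-kappa}) is at most $|\mathcal J|\log d+k\psi(\sigma)$.

The two cases give $\limsup_k\kappa_k/k\le\max\{\sigma\log(q|\mathcal U|),\psi(\sigma)\}$. Let $\sigma\to0$.
\end{proof}

\textbf{\textit{Channel Construction}}
Since $P^*$ is a vertex of a polytope, there are a function $c:\mathcal S\times\mathcal S^a\times\mathcal S^b\to[0,1]$ and a $\delta>0$ with the following property. If $c^*$ is the mean of $c$ under $P^*$, then its mean under every law $P_{f_a',f_b'}\ne P^*$ is at most $c^*-\delta$. Choose $\theta\in(0,1/2)$ and positive integers $m\ge2d$, $k$ and $L$ with $\theta L\delta\ge\log d$. Put $N:=\lceil kd\,2^{\kappa_k}\rceil$.

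The input of encoder $a$ is $(D^a,X_1,X_2,X_3^a)$ and that of encoder $b$ is $(D^b,X_3^b)$, where
\[
D^l\in\mathcal S^l,\quad X_1\in\{0,1\}^L,\quad X_2\in\mathbb Z_m,\quad X_3^a\in\{1,\dots,N\}\sqcup(\mathcal S^a)^k,\quad X_3^b\in(\mathcal S^b)^k\times\mathbb Z_q^k.
\]
Write $D=(D^a,D^b)$. The output $Y=(Y_1,Y_2,Y_3)$ is produced by three links with independent internal randomness.
\begin{enumerate}
\item $Y_1=X_1$ with probability $\theta c(S,D)$, and $Y_1$ is an erasure otherwise.
\item $Y_2=(\Xi,X_2+\Xi(D))$, where $\Xi$ is a uniformly random function from $\mathcal S^a\times\mathcal S^b$ to $\mathbb Z_m$.
\item $Y_3=X_3^a$ if $X_3^a\in\{1,\dots,N\}$. Otherwise $Y_3$ is the output of the block MAC on $(X_3^a,X_3^b)$, in an alphabet disjoint from $\{1,\dots,N\}$.
\end{enumerate}
The first link rewards the encoders for setting $D=E$. The second turns $D$ into noise that they cannot cancel. The third lets them describe this noise later, by giving up $\log N$ bits of data each time.

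\textbf{\textit{Rates of Shannon Strategies}}
Fix a team policy. Write $\bar E=(S^a,S^b)$, and let $\Omega$ stand for either $S^r$ or $(S^r,T^b)$, so that both terms of (\ref{eq-cin}) have the form $I(\T;Y|\Omega)$. The pair $(\T,\bar E)$ determines the inputs. Hence $H(Y|\T,S^r)\ge H(Y_2|\T,S^r)+H(Y_3|\T,\bar E,S^r)$, and
\begin{equation}
I(\T;Y|\Omega)\le H(Y_1)+I(\T;Y_2|\Omega)+I(\T,\bar E;Y_3|\Omega).\label{eq-split}
\end{equation}

For the first link, $H(Y_1)\le h(\theta)+\theta L\,\Ex\,c(S,D)$. For the second, given $\T$, each of the $d$ values of $\bar E$ yields a candidate for $(X_2,D)$. A candidate with the wrong value of $D$ is consistent with $Y_2$ with probability $1/m$. Fano's inequality gives $H(D|Y_2,\T)\le\eta_m:=h(d/m)+(d/m)\log d$. Since $\Xi$ is independent of $(\T,S^r,D)$,
\[
I(\T;Y_2|\Omega)\le\log m-H(X_2+\Xi(D)|\Xi,\T,S^r)\le\log m-H(D|\T,S^r)+\eta_m.
\]
Given $\T=\mathbf t$, the law of $(S,D)$ is some $P_{f_a',f_b'}$. It follows that
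\[
\theta L\,\Ex[c(S,D)|\T=\mathbf t]-H(D|S^r,\T=\mathbf t)\le\theta Lc^*-H(E|S^r).
\]
Indeed, equality holds if that law is $P^*$, and otherwise the left side is at most $\theta L(c^*-\delta)\le\theta Lc^*-\log d$. Averaging over $\mathbf t$ gives
\begin{equation}
H(Y_1)+I(\T;Y_2|\Omega)\le\theta Lc^*+\log m-H(E|S^r)+h(\theta)+\eta_m.\label{eq-12}
\end{equation}

For the third link, let $M$ indicate that the block MAC is selected, and let $\alpha=\Pr(M=1)$. Then
\[
I(\T,\bar E;Y_3|\Omega)\le h(\alpha)+(1-\alpha)\log N+\alpha\big[\log d+I(\T;Y_3|\Omega,\bar E,M=1)\big].
\]
The variable $M$ is a function of $(T^a,S^a)$. So $T^a$ and $T^b$ remain independent given $(S^r,\bar E,M=1)$, and each then determines its own input to the block MAC. The $(\lambda,1-\lambda)$ average of the last mutual information over the two choices of $\Omega$ is therefore at most $\kappa_k$. The same average of the third term of (\ref{eq-split}) is thus at most
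\[
h(\alpha)+(1-\alpha)\log N+\alpha\log(d\,2^{\kappa_k})\le\log(N+d\,2^{\kappa_k})\le\log N+\log(1+1/k).
\]
Together with (\ref{eq-split}) and (\ref{eq-12}), this yields
\begin{equation}
C_{IN}(\lambda)\le\theta Lc^*+\log m+\log N-H(E|S^r)+h(\theta)+\eta_m+\log(1+1/k).\label{eq-up}
\end{equation}

\textbf{\textit{Encoding}}
Divide time into frames of $k+1$ channel uses. In every use the encoders set $D_t=E_t$. In a frame, encoder $a$ sends data $\X_1\in(\{0,1\}^L)^{k+1}$ and $\X_2\in\mathbb Z_m^{k+1}$ over the first two links. It sends $\X_3\in\{1,\dots,N\}^k$ in the first $k$ uses of the third link, while $X_3^b$ is held fixed. The data of encoder $b$ is $\mathbf G\in\mathbb Z_q^k$. In the last use, the encoders feed $A_{[k]}$ and $(B_{[k]},\mathbf G)$ to the block MAC.

These rules are causal. They turn a frame into one use of a discrete memoryless MAC with inputs $\X=(\X_1,\X_2,\X_3)$ and $\mathbf G$ and output $\mathbf O=(Y_{[k+1]},S^r_{[k+1]})$.

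\textbf{\textit{Rate Analysis}}
Take $\X_1,\X_2,\X_3,\mathbf G$ independent and uniform. Then $I(\X_1;\mathbf O)\ge(k+1)\theta Lc^*$ and $I(\X_3;\mathbf O)=k\log N$. By the MAC coding theorem and the independence of the inputs,
\begin{align}
(k+1)C_{FS}(\lambda)&\ge\lambda I(\X,\mathbf G;\mathbf O)+(1-\lambda)I(\X;\mathbf O|\mathbf G)\nonumber\\
&\ge(k+1)(\theta Lc^*+\log m)+k\log N\nonumber\\
&\quad+\lambda\big[k\log q-H(\X_2,\mathbf G|\mathbf O)\big]-(1-\lambda)H(\X_2|\mathbf O,\mathbf G).\label{eq-low}
\end{align}
Let $\hat Y=(U_{[k]},V_{[k]}+\mathbf G)$, which is defined whether or not the block MAC erases. By Chebyshev's inequality the erasure probability vanishes as $k\to\infty$, so $H(\hat Y|\mathbf O)=o(k)$. The pair $(\mathbf O,E_{[k+1]})$ determines $\X_2$. Given $\hat Y$, each of $V_{[k]}$ and $\mathbf G$ determines the other. The tuples $(E_t,S_t^r,U_t,V_t)$, $t\le k$, are i.i.d. Therefore
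\begin{align*}
H(\X_2,\mathbf G|\mathbf O)&\le H(\hat Y|\mathbf O)+H(E_{[k+1]},V_{[k]}|U_{[k]},S^r_{[k]})=kH(E,V|U,S^r)+o(k),\\
H(\X_2|\mathbf O,\mathbf G)&\le H(\hat Y|\mathbf O)+H(E_{[k+1]}|U_{[k]},V_{[k]},S^r_{[k]})=kH(E|U,V,S^r)+o(k).
\end{align*}
Here $H(E,V|U,S^r)=H(E|U,S^r)+H(V|U,E)$. Also, $(\log N)/(k+1)\le\psi(0)+o(1)$ by Lemma \ref{lem-block}. Dividing (\ref{eq-low}) by $k+1$ and subtracting (\ref{eq-up}), we obtain
\begin{align*}
C_{FS}(\lambda)-C_{IN}(\lambda)&\ge\lambda\big[I(E;U|S^r)+\log q-H(V|U,E)\big]+(1-\lambda)I(E;U,V|S^r)\\
&\quad-\psi(0)-h(\theta)-\eta_m-o(1)\\
&=\inf_ZF_\lambda(U,V;Z)-h(\theta)-\eta_m-o(1),
\end{align*}
where the equality uses (\ref{eq-F2}) and (\ref{eq-psi0}). Choose $\theta$ and $m$ with $h(\theta)+\eta_m\le\epsilon/4$, then $L$, and finally $k$ large.
\end{proof}

The next result shows that no channel gains more.

\begin{theorem}[Outer Bound]\label{the-outer}
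For every $P$, $r$, channel $\K$ and $\lambda\in[0,1]$,
\[
C_{FS}(\lambda)\le C_{IN}(\lambda)+\Delta_\lambda.
\]
The inequality also holds if $\Delta_\lambda$ is computed from $(S^a,S^b)$ in place of $(A,B)$.
\end{theorem}
\begin{proof}
We first pass from $P$ to $P^*$. Since $P\in\mathcal L(P^*)$, encoders that observe $A_t$ and $B_t$ can simulate the law $P$ by applying a shared i.i.d. sequence of pairs of maps. They can then run any code for $P$ with the same error probability, and some fixed sequence of maps does at least as well. So passing to $P^*$ does not decrease $C_{FS}(\lambda)$. It does not increase $C_{IN}(\lambda)$, because a strategy for $P^*$ composed with $f_l$ is a strategy for $P$. We may thus assume that the encoders observe $A_t$ and $B_t$. The rest of the proof does not use that the law is reduced, so it also gives the second assertion.

Fix a separating $Z$ and a sequence of codes of rates $(R_a,R_b)$ with vanishing error probability. Generate $Z_t$ from $E_t$ through $P_{Z|E}$, independently of everything else. Define
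\[
T_t^a:=\phi_t^{(a)}(W_a,A_{[t-1]},\cdot),\qquad T_t^b:=\phi_t^{(b)}(W_b,B_{[t-1]},\cdot),\qquad O_t:=(Y_t,S_t^r),
\]
\[
U_t:=(Z_{[t-1]},O_{[t+1,n]}),\qquad V:=(W_b,B_{[n]}).
\]
Later outputs depend on the variables of time $t$ only through $E_t$. Hence
\begin{equation}
(U_t,V)-E_t-(Z_t,S_t^r).\label{eq-markov}
\end{equation}

\begin{lemma}\label{lem-conv}
As $n\to\infty$,
\[
n(R_a+\lambda R_b)\le\sum_{t=1}^n\Big[\lambda I(\T_t;Y_t|S_t^r,Z_{[t-1]})+(1-\lambda)I(T_t^a;Y_t|T_t^b,S_t^r,Z_{[t-1]})+F_\lambda(U_t,V;Z_t)\Big]+o(n).
\]
\end{lemma}
\begin{proof}
For any variable $\Theta$, the differences $H(Z_{[t-1]},O_{[t,n]}|\Theta)-H(Z_{[t]},O_{[t+1,n]}|\Theta)$ telescope. This gives
\begin{equation}
H(O_{[n]}|\Theta)-H(Z_{[n]}|\Theta)=\sum_t\big[H(Y_t|S_t^r,U_t,\Theta)+H(S_t^r|U_t,\Theta)-H(Z_t|U_t,\Theta)\big].\label{eq-tel}
\end{equation}

Take $\Theta$ constant. The left side is $H(Y_{[n]}|S^r_{[n]})+nH(S^r)-nH(Z)$, and $U_t$ contains $Z_{[t-1]}$. Thus
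\[
H(Y_{[n]}|S^r_{[n]})\le\sum_t\big[H(Y_t|S_t^r,Z_{[t-1]})+I(U_t;Z_t)-I(U_t;S_t^r)\big].
\]
On the other hand,
\begin{equation}
H(Y_{[n]}|\W,S^r_{[n]})\overset{(i)}{\ge}\sum_tH(Y_t|\W,S^r_{[n]},Y_{[t-1]},\T_t,Z_{[t-1]})\overset{(ii)}{=}\sum_tH(Y_t|\T_t,S_t^r,Z_{[t-1]}).\label{eq-noise}
\end{equation}
Step $(i)$ adds conditioning. Step $(ii)$ holds because $(S_t,E_t)$ and the channel noise at time $t$ are independent of the messages, of the past, and of the states and observations at other times. Fano's inequality gives $n(R_a+R_b)\le I(\W;Y_{[n]}|S^r_{[n]})+o(n)$, so
\begin{equation}
n(R_a+R_b)\le\sum_t\big[I(\T_t;Y_t|S_t^r,Z_{[t-1]})+I(U_t;Z_t)-I(U_t;S_t^r)\big]+o(n).\label{eq-sum}
\end{equation}

Next take $\Theta=V$, which determines $B_t$ and $T_t^b$. The left side of (\ref{eq-tel}) is $H(Y_{[n]}|S^r_{[n]},V)+nH(S^r|B)-nH(Z|B)$. Thus
\[
H(Y_{[n]}|S^r_{[n]},V)\le\sum_t\big[H(Y_t|T_t^b,B_t,S_t^r,Z_{[t-1]})+I(U_t,V;Z_t|B_t)-I(U_t,V;S_t^r|B_t)\big].
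\]
As in (\ref{eq-noise}), $H(Y_{[n]}|W_a,S^r_{[n]},V)\ge\sum_tH(Y_t|\T_t,B_t,S_t^r,Z_{[t-1]})$. Since $W_a$ is independent of $(S^r_{[n]},V)$, Fano's inequality gives $nR_a\le I(W_a;Y_{[n]}|S^r_{[n]},V)+o(n)$. We also have
\begin{align*}
I(T_t^a;Y_t|T_t^b,B_t,S_t^r,Z_{[t-1]})&\le I(T_t^a;Y_t|T_t^b,S_t^r,Z_{[t-1]})+H(B_t|S_t^r),\\
H(B_t|S_t^r)+I(U_t,V;Z_t|B_t)-I(U_t,V;S_t^r|B_t)&=I(U_t,V;B_t,Z_t)-I(U_t,V;S_t^r),
\end{align*}
where the identity uses that $V$ determines $B_t$. These facts combine to give
\begin{equation}
nR_a\le\sum_t\big[I(T_t^a;Y_t|T_t^b,S_t^r,Z_{[t-1]})+I(U_t,V;B_t,Z_t)-I(U_t,V;S_t^r)\big]+o(n).\label{eq-ind}
\end{equation}
Add $\lambda$ times (\ref{eq-sum}) to $1-\lambda$ times (\ref{eq-ind}).
\end{proof}

It remains to identify a team policy. Since $Z$ is separating, $(W_a,A_{[t-1]})$ and $(W_b,B_{[t-1]})$ are independent given $Z_{[t-1]}$. Hence, given any value of $Z_{[t-1]}$, the strategies $T_t^a$ and $T_t^b$ are independent of each other and of $(S_t,E_t)$, whose law is unchanged. By (\ref{eq-cin}), the first two terms of each summand in Lemma \ref{lem-conv} add up to at most $C_{IN}(\lambda)$. By (\ref{eq-markov}), the third is at most the supremum of $F_\lambda(\cdot,\cdot;Z)$. Divide by $n$, let $n\to\infty$, and take the infimum over $Z$.
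\end{proof}

Theorems \ref{the-direct} and \ref{the-outer} together give our main result. It shows in particular that $\Delta_\lambda$ does not depend on the reduced law chosen.

\begin{corollary}\label{cor-main}
For every $P$, $r$ and $\lambda\in[0,1]$, with the supremum taken over all channels,
\[
\sup_{\K}\big[C_{FS}(\lambda)-C_{IN}(\lambda)\big]=\Delta_\lambda.
\]
\end{corollary}

\begin{corollary}\label{cor-sum}
The sum-rate capacity equals $\max_\pi I(T^a,T^b;Y|S^r)$ for every channel if and only if
\[
\Delta_1=\inf_Z\sup_U\big[I(U;Z)-I(U;S^r)\big]=0.
\]
It is sufficient that some $Z$ with $S^a-Z-S^b$ satisfy
\begin{equation}
I(U;Z)\le I(U;S^r)\quad\text{whenever}\quad U-(S^a,S^b)-(Z,S^r).\label{eq-ln}
\end{equation}
If $S^r$ is constant, then $\Delta_1$ is Wyner's common information $\inf_{Z:A-Z-B}I(A,B;Z)$.
\end{corollary}
\begin{proof}
The equivalence is Corollary \ref{cor-main} at $\lambda=1$. The sufficiency of (\ref{eq-ln}) follows from the second assertion of Theorem \ref{the-outer}. If $S^r$ is constant, $U=E$ is optimal by data processing.
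\end{proof}

Taking $Z=S^r$ in (\ref{eq-ln}) recovers the sum-rate capacity for conditionally independent observations \cite{sen,sen-j,miretti}. Taking $Z$ constant recovers it for independent observations \cite{jafar}. We turn to the rest of the region.

\begin{corollary}\label{cor-region}
(a) For every $P$ and $r$, $\Delta_\lambda\ge(1-\lambda)H(B|S^r)$. Equality holds for all $\lambda$ if $A-S^r-B$. In particular, it holds in the model of \cite{sen}, with $B$ the minimal sufficient statistic of $S^b$ for $S$.

(b) For every $P$ and $r$, we have $\mathcal C_{FS}=\mathcal C_{IN}$ for all channels if and only if $A$ and $B$ are functions of $S^r$.
\end{corollary}
\begin{proof}
(a) With $U$ constant and $V=B$, (\ref{eq-F1}) equals $(1-\lambda)H(B|S^r)$ for every $Z$. If $Z=S^r$ is separating, then $F_\lambda(U,V;S^r)=(1-\lambda)I(U,V;B|S^r)\le(1-\lambda)H(B|S^r)$. The last claim follows from Lemma \ref{lem-red}(c).

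(b) Necessity follows from (a) and Theorem \ref{the-direct} at $\lambda=0$, for both orders of the users. Conversely, if $A$ and $B$ are functions of $S^r$, then (a) gives $\Delta_\lambda=0$ for all $\lambda$ and both orders. So $\mathcal C_{FS}$ satisfies every supporting inequality of $\mathcal C_{IN}$ with nonnegative weights, and these inequalities define $\mathcal C_{IN}$ within the nonnegative quadrant.
\end{proof}

For binary symmetric observations with correlated errors, $\Delta_1$ has a closed form. Let
\[
w(\gamma):=1+h\Big(\frac{1-|\gamma|}{2}\Big)-2h\Big(\frac{1-\sqrt{|\gamma|}}{2}\Big).
\]
Wyner \cite{wyner} showed that $w(\gamma)$ is the minimum of $I(A,B;Z)$ over $A-Z-B$ when $A$ and $B$ are uniform signs with $\Ex[AB]=\gamma$.

\begin{corollary}\label{cor-bin}
Let $S^r=S$ be uniform on $\{-1,1\}$. Let $S^a$ and $S^b$ be $S$ multiplied by two signs that are jointly independent of $S$. Suppose that each sign has mean $\rho\in(0,1)$ and that their product has mean $\gamma$. Then
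\[
\Delta_1=\begin{cases}w(\gamma),&\gamma<0,\\0,&0\le\gamma\le\rho^2,\\w(\gamma)-I(S^a,S^b;S),&\gamma>\rho^2.\end{cases}
\]
Shannon strategies achieve the sum-rate capacity of every channel if and only if $0\le\gamma\le\rho^2$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem-red}(b) we may take $E=(S^a,S^b)$. The law of $(S,A,B)$ is $[1+\rho s(a+b)+\gamma ab]/8$. For $\gamma\ge0$, let $(Z,A,B)$ have the law
\begin{equation}
(1+\sqrt\gamma\,za)(1+\sqrt\gamma\,zb)/8=[1+\sqrt\gamma\,z(a+b)+\gamma ab]/8.\label{eq-wz}
\end{equation}
This $Z$ is separating, and $I(E;Z)=w(\gamma)$. If $\gamma\le\rho^2$, it can be realized as $S$ times an independent sign of mean $\sqrt\gamma/\rho$. Then (\ref{eq-ln}) holds and $\Delta_1=0$.

If $\gamma>\rho^2$, realize $S$ as $Z$ times an independent sign of mean $\rho/\sqrt\gamma$. Then
\[
I(U;Z)-I(U;S)=I(U;Z|S)\le I(E;Z|S)=w(\gamma)-I(E;S).
\]
The choice $U=E$ and Wyner's result give the matching lower bound. The value is positive, since $I(E;Z|S)\ge I(A;B|S)>0$.

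If $\gamma<0$, then $\Delta_1\le\inf_ZI(E;Z)=w(\gamma)$. For the lower bound, let $U$ be the difference of $A$ and $B$, which is independent of $S$. We show that $I(U;Z)\ge w(\gamma)$ for every separating $Z$. With $x^+=\max\{x,0\}$, put
\[
\varphi(x):=2h\Big(\frac{1-\sqrt{x^+}}2\Big)=2-\frac1{\ln2}\sum_{j\ge1}\frac{(x^+)^j}{j(2j-1)},
\]
which is concave on $[-1,1]$. We claim that $H(U)\le\varphi(1-2\alpha)-\alpha$ under every product law $(p_{ab})$ with $\Pr(A=B)=\alpha$. For $\alpha\ge1/2$, this follows from $H(U)\le h(\alpha)+1-\alpha$. For $\alpha<1/2$, the entropy $H(U)$ increases with $p_{+-}p_{-+}=p_{++}p_{--}\le\alpha^2/4$. The largest value occurs at $\Ex A=-\Ex B=\sqrt{1-2\alpha}$, where $H(U)=H(A,B)-\alpha=\varphi(1-2\alpha)-\alpha$. This proves the claim.

With $\alpha_0=(1+\gamma)/2$, Jensen's inequality now gives $H(U|Z)\le\varphi(|\gamma|)-\alpha_0$. Since $H(U)=1+h(\alpha_0)-\alpha_0$, we get $I(U;Z)\ge w(\gamma)$. Finally, $w(\gamma)\ge I(A;B)>0$.
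\end{proof}

\begin{remark}
In Corollary \ref{cor-bin}, the hypothesis of \cite{sen} is the single point $\gamma=\rho^2$, and that of \cite{jafar} is the single point $\gamma=0$. At $\gamma=\rho^2$, Corollary \ref{cor-region} shows that the largest gain in $R_a+\lambda R_b$ is $(1-\lambda)h((1-\rho)/2)$. For this law, the sum-rate is the only direction in which the inner bound of \cite{sen} is tight for all channels.
\end{remark}

\begin{remark}
The converse of \cite{sen} conditions on the past CSIR. It would work equally well with a randomized function of the CSIR that is separating. Condition (\ref{eq-ln}) is strictly weaker than the existence of such a function. The following example is modeled on the construction of bound information in \cite{pauwels}.

Let $S^a=A$ and $S^b=B$ be uniform signs with $\Ex[AB]=\gamma\in(0,1)$, and put $\omega=2\sqrt\gamma/(1+\gamma)<1$. Let $\Sigma$ equal $A$ or $B$ according to a fair coin. Let $S^r=S$ equal $\Sigma$ with probability $p$ and be erased otherwise, where $\omega^2\le p<\omega$. The variable $Z$ of (\ref{eq-wz}) is $\Sigma$ times an independent sign of mean $\omega$. The strong data processing inequality for this binary symmetric channel \cite{ag} gives $I(U;Z)\le\omega^2I(U;\Sigma)$. Since $I(U;S)=pI(U;\Sigma)$, condition (\ref{eq-ln}) holds.

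Now let $Z'$ be a randomized function of $S$, and put $\tau=\Ex[\Sigma|Z']$. The law of $(A,B)$ given $Z'$ is $P_E(a,b)[1+\tau(a+b)/2]$, which is a product law only if $|\tau|=\omega$. But $\Ex|\tau|\le p<\omega$, so $Z'$ is not separating.
\end{remark}

\section{Conclusion and Remarks}\label{conc}
For the two-user memoryless FS-MAC with an i.i.d. state, causal CSIT and CSIR that is a function of the state, we have determined the largest additive gain over Shannon strategies for every state law and every weighting of the rates. This identifies all laws for which the sum-rate formula of \cite{sen} holds for every channel, and all laws for which Shannon strategies give the whole capacity region of every channel. The constant $\Delta_\lambda$ is optimal among constants that do not depend on the channel, and the channels we use to approach it have growing alphabets. A particular channel may gain less, and we do not determine its capacity region in general.

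\begin{thebibliography}{99}
\bibitem{shannon} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol. 2, 1958.
\bibitem{caire} G. Caire and S. Shamai, ``On the capacity of some channels with channel state information,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{das} A. Das and P. Narayan, ``Capacities of time-varying multiple-access channels with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{jafar} S. A. Jafar, ``Capacity with causal and noncausal side information: A unified view,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{como} G. Como and S. Y\"uksel, ``On the capacity of memoryless finite-state multiple-access channels with asymmetric state information at the encoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{ls-common} A. Lapidoth and Y. Steinberg, ``The multiple-access channel with causal side information: Common state,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
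\bibitem{ls-double} A. Lapidoth and Y. Steinberg, ``The multiple-access channel with causal side information: Double state,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{li} M. Li, O. Simeone, and A. Yener, ``Multiple access channels with states causally known at transmitters,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{sen} N. \c{S}en, G. Como, S. Y\"uksel, and F. Alajaji, ``On the capacity of memoryless finite-state multiple access channels with asymmetric noisy state information at the encoders,'' arXiv:1103.3054, 2011.
\bibitem{sen-j} N. \c{S}en, F. Alajaji, S. Y\"uksel, and G. Como, ``Memoryless multiple access channel with asymmetric noisy state information at the encoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{miretti} L. Miretti, M. Kobayashi, D. Gesbert, and P. de Kerret, ``Cooperative multiple-access channels with distributed state information,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021; arXiv:1911.07899.
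\bibitem{wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{lehrer} E. Lehrer, D. Rosenberg, and E. Shmaya, ``Signaling and mediation in games with common interests,'' \emph{Games Econ. Behav.}, vol. 68, 2010.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, 1978.
\bibitem{ga} A. A. Gohari and V. Anantharam, ``Information-theoretic key agreement of multiple terminals, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{gn} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{leditzky} F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, ``Playing games with multiple access channels,'' \emph{Nature Commun.}, vol. 11, 2020.
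\bibitem{dueck} G. Dueck, ``The strong converse of the coding theorem for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol. 6, 1981.
\bibitem{ahlswede} R. Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol. 7, 1982.
\bibitem{yu} L. Yu, V. Anantharam, and J. Chen, ``Graphs of joint types, noninteractive simulation, and stronger hypercontractivity,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{pauwels} J. Pauwels, N. Gisin, and R. Renner, ``Bipartite bound information exists,'' arXiv:2607.25838, 2026.
\bibitem{ag} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol. 4, 1976.
\end{thebibliography}
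\end{document}
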